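\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\PM}{\mathscr{P}_M}
\newcommand{\JM}{\mathscr{J}_M}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Jamming over Parallel Slow Fading Channels with Full CSI and Long-Term Power Constraints: A Short Proof of the Pure-Strategy Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter and an uncorrelated Gaussian jammer compete over the outage probability of a fixed-rate system with $M$ parallel slow fading channels. Both players know the channel vector, which is assumed to have a density. Both use pure strategies and obey long-term power constraints. Amariucai, Wei and Kannan described the maximin and minimax solutions of this game by two ``vase filling'' rules. We give a short, self-contained proof of both rules. Within a frame, a change of variables makes the required transmitter power a minimum of affine functions, and hence concave. Between frames, one fractional knapsack lemma gives the reply of the second player and both filling rules. The argument also proves that optimal strategies exist. Unless the second player can always win almost every frame, it identifies all optimal inter-frame allocations of the first player.
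\end{abstract}

\section{Introduction}

A fixed-rate link over a slow fading channel is judged by how often it fails, and a jammer who knows the channel can choose where to make it fail. Without a jammer, the outage probability under an average power constraint is minimized by serving the cheapest channel realizations first \cite{caire}. Jamming under average power constraints was studied without fading in \cite{hughes}, and with fading and a mutual information payoff in \cite{shafiee}. The outage game was treated for fast fading in \cite{part1}, and for parallel slow fading by Amariucai, Wei and Kannan \cite{awk}, following their earlier version \cite{awk07}.

The central results of \cite{awk} are its Theorems 2 and 3. A jammer who plays first should raise the required transmitter power wherever it rises most steeply, but never above some level $K$. A transmitter who plays first should raise the required jamming power to exactly some level $K$, on the frames where this costs least.

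The proof in \cite{awk} starts from a closed-form KKT solution within a frame and a duality theorem from \cite{part1}. It proves uniqueness by tracking which blocks each player uses. It then obtains concavity of the required power from three lemmas, which differentiate the solution for each pattern of active blocks and match the pieces. Finally, two separate exchange arguments give the properties that an optimum must have. We know of no other approach to these theorems. The proof below needs no closed-form solution, no tracking of active blocks and no exchange argument.

We keep the model of \cite{awk}. A codeword spans a \emph{frame} of $M\ge1$ \emph{blocks}, whose squared channel gains form the vector $\h=(h_0,\dots,h_{M-1})$. Both players have this channel state information (CSI). Over a frame they choose block powers $\bP=(P_m)$ and $\bJ=(J_m)$ in $[0,\infty)^M$. We write
\begin{itemize}
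\item $P_M=\frac1M\sum_m P_m$ and $J_M=\frac1M\sum_m J_m$ for the two frame powers;
\item $I_M(\bP,\bJ)=\frac1M\sum_m\log\big(1+\frac{h_mP_m}{\sigma_N^2+J_m}\big)$ for the mutual information over the frame.
\end{itemize}
Outage is the event $I_M<R$. \emph{Throughout, the rate $R$, the noise power $\sigma_N^2$ and the power budgets $\mathcal P,\mathcal J$ are positive and finite, and the law $\mm$ of $\h$ has a density on $(0,\infty)^M$.} No independence or moment condition is needed. Functions and sets are Borel, and allocations that agree almost everywhere (a.e.) are identified.

The proof has three steps, each of which adapts a known idea.
\begin{itemize}
\item We measure the transmitter's block powers relative to the interference. The required power becomes a minimum of affine functions of $\bJ$, so its concavity is immediate. Such representations are familiar from the theory of interference functions \cite{boche}.

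\item We dualize the second player's problem. The level $K$ appears as the reciprocal of the multiplier, and the game becomes a plain maximization. This device is used for the continuous bilevel knapsack problem in \cite{clm}; see also \cite{weninger}. Our formula (\ref{eq:dual}) is a relative of the variational formula for conditional value-at-risk \cite{ru}. A finite game in which the first player sets knapsack weights directly is solved in \cite{thakoor}.

\item For fixed $K$, we recognize both filling rules as fractional knapsack problems. The transmitter's items are frames, and the jammer's items are horizontal slices of the vases of \cite{awk}. Both problems are solved by the greedy rule of \cite{dantzig}, which is also a form of the Neyman--Pearson lemma and of the bathtub principle \cite[Theorem 1.14]{liebloss}. We include its proof.
\end{itemize}
Apart from elementary analysis, the only result used without proof is the classical minimax theorem, stated in the Appendix.

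Section \ref{sec:game} proves Theorems 2 and 3 of \cite{awk}, which appear here as Theorems \ref{thm:maximin} and \ref{thm:minimax}. Section \ref{sec:concl} concludes, and the Appendix contains the intra-frame proof. We do not revisit the results of \cite{awk} on short-term constraints, mixed strategies or receiver-only CSI.

\section{Full CSI and Long-Term Power Constraints: Pure Strategies}\label{sec:game}

The transmitter chooses a function $\bP(\h)$ with $\E P_M\le\mathcal P$ and wants a small outage probability. The jammer chooses $\bJ(\h)$ with $\E J_M\le\mathcal J$ and wants a large one. One player, the \emph{leader}, commits to a strategy, and the other, the \emph{follower}, replies. The jammer leads in the maximin problem and the transmitter leads in the minimax problem. The jammer \emph{wins} the frames in outage, and the transmitter wins the others.

As in Problems 1 and 2 of \cite{awk}, we award the ties $I_M=R$ to the follower. This departs from the definition of outage only when the jammer follows, and it does not change the supremum of the jammer's payoff against any transmitter strategy. Indeed, since $\mm$ has no atoms, the jammer can have some power to spare by giving up a set of arbitrarily small probability. Spreading that power over all blocks of all frames turns every remaining tie into an outage.

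\subsection{Power Allocation within a Frame}

Fix $\h$. The frame powers that a follower needs in order to win are
\[
a(\bJ)=\min\{P_M: I_M(\bP,\bJ)\ge R\},\qquad b(\bP)=\min\{J_M: I_M(\bP,\bJ)\le R\}.
\]
A leader with frame power $j$ or $p$ makes them as large as possible. This defines the \emph{required powers}
\begin{equation}\label{eq:curves}
\PM(j,\h)=\sup_{J_M\le j}a(\bJ),\qquad \JM(p,\h)=\sup_{P_M\le p}b(\bP).
\end{equation}
We often omit the argument $\h$. The next proposition, proved in the Appendix, contains all that we need about these curves. It takes the place of Propositions 1--5 of \cite{awk}.

\begin{prop}\label{prop:frame}
(I) The functions $\PM$ and $\JM$ are finite and jointly continuous. For fixed $\h$, $\PM$ is positive, strictly increasing, concave and unbounded. The function $\JM$ vanishes on $[0,\PM(0)]$ and is the inverse of $\PM$ on $[\PM(0),\infty)$. In particular, $\JM$ is convex.

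(II) Let $j\ge0$ and $p=\PM(j)$. There are allocations $\bP^*,\bJ^*$ with frame powers $p,j$, depending continuously on $(j,\h)$, such that
\begin{equation}\label{eq:saddle}
I_M(\bP,\bJ^*)\le R\le I_M(\bP^*,\bJ)\qquad\text{whenever } P_M\le p,\ J_M\le j.
\end{equation}
The left inequality is strict if $P_M<p$, and the right one is strict if $J_M<j$.
\end{prop}

\subsection{Power Allocation between Frames}

To treat the two problems together, put
\[
(A,B,g)=\begin{cases}(\mathcal J,\mathcal P,\PM)&\text{in the maximin problem},\\ (\mathcal P,\mathcal J,\JM)&\text{in the minimax problem}.\end{cases}
\]
The leader's \emph{inter-frame allocation} is its frame power $x(\h)\ge0$, which is \emph{feasible} if $\E x\le A$. Call $X=g(x(\h),\h)$ the \emph{price} of a frame. By Proposition \ref{prop:frame}, the follower can win the frame at this price however the leader divides $x(\h)$ between the blocks. If the leader uses the starred allocation, the follower cannot win it for less. (A frame with transmitter power at most $\PM(0)$ is won by the jammer for free.) The leader's problem is therefore to find
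\[
v=\sup_{x\text{ feasible}}L(x),\qquad L(x)=1-\sup\{\mm(S):\E[X\one_S]\le B\}.
\]
Here $L(x)$ is the probability that the leader wins. The optimal outage probability is $v$ in the maximin problem and $1-v$ in the minimax problem.

\vspace*{4pt}
{\bf\emph{The Knapsack Lemma and the Level $K$}}\vspace*{4pt}

In the following lemma, $\nu$ is either $\mm$ or the product of $\mm$ with Lebesgue measure on a bounded interval. Let $c\ge0$ be a finite cost function and let $C>0$ be a budget. Call a function $w$ with values in $[0,1]$ \emph{greedy} if, for some $\theta\in(0,\infty]$,
\[
w=1\text{ a.e. on }\{c<\theta\},\qquad w=0\text{ a.e. on }\{c>\theta\},\qquad \int cw\,d\nu=\min\Big\{C,\int c\,d\nu\Big\}.
\]

\begin{lemma}\label{lem:greedy}
The maximizers of $\int w\,d\nu$ subject to $0\le w\le1$ and $\int cw\,d\nu\le C$ are exactly the greedy functions. One of them is the indicator of a set
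\begin{equation}\label{eq:set}
S=\{c<\theta\}\cup\{c=\theta,\ h_0\le t\},\qquad t\in[0,\infty].
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $\int c\,d\nu\le C$, then being a maximizer and being greedy both mean $w=1$ a.e., and we take $\theta=\infty$. Otherwise $\theta=\sup\{r:\int_{c<r}c\,d\nu\le C\}$ is positive and finite, and $\int_{c<\theta}c\,d\nu\le C\le\int_{c\le\theta}c\,d\nu$. The cost of the set (\ref{eq:set}) is continuous in $t$, because $h_0$ has a density. So it equals $C$ for some $t$.

Now let $w^*$ be any greedy function. Its threshold $\theta$ is finite, and every admissible $w$ satisfies
\[
\theta\int(w^*-w)\,d\nu=\int(\theta-c)(w^*-w)\,d\nu+\Big(C-\int cw\,d\nu\Big).
\]
On the right, the integrand is nonnegative a.e. and the last term is nonnegative. Both vanish exactly when $w$ is greedy with the same threshold.
\end{IEEEproof}

We call (\ref{eq:set}) a \emph{greedy set}. With cost $X$ and budget $B$, it is a best reply for the follower. To evaluate this reply, define for $K>0$
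\[
\Phi(x,K)=\E\min\{X,K\},\qquad W(K)=\sup_{x\text{ feasible}}\Phi(x,K),\qquad F(K)=\frac{W(K)-B}{K}.
\]

\begin{prop}\label{prop:level}
We have $v=\sup_{K>0}F(K)$. If $v>0$, the following also hold.

(I) $F$ attains its supremum. Given any $K_0$ with $F(K_0)>0$, there is a finite $K_{max}$ with $W(K_{max})/K_{max}\le F(K_0)$, and then all maximizers of $F$ lie in $[B,K_{max}]$.

(II) A feasible $x$ is optimal if and only if $\Phi(x,K)=W(K)$ for some maximizer $K$ of $F$.

(III) Every optimal $x$ has $\E x=A$.
\end{prop}

\begin{IEEEproof}
Let $S$ be the follower's greedy set, so that $L(x)=\mm(S^c)$. Taking expectations in $\min\{X,K\}\le X\one_S+K\one_{S^c}$ gives $\Phi(x,K)\le B+KL(x)$. If $L(x)>0$, then $\E X>B$, and equality holds at $K=\theta$. If $L(x)=0$, note that $(\Phi(x,K)-B)/K\ge-B/K\to0$ as $K\to\infty$. In both cases,
\begin{equation}\label{eq:dual}
L(x)=\sup_{K>0}\frac{\Phi(x,K)-B}{K},\qquad\text{and the supremum is attained if }L(x)>0.
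\end{equation}
Taking the supremum over $x$ gives $v=\sup F$.

(I) Each $\Phi(x,\cdot)$ is $1$-Lipschitz, so $W$ and $F$ are continuous. The ratio $W(K)/K=\sup_x\E\min\{X/K,1\}$ is nonincreasing and at most $1$. For every $t>0$, splitting according to whether $x>t$ and using Markov's inequality gives
\[
W(K)/K\le A/t+\E\min\{g(t,\h)/K,1\}.
\]
Letting $K\to\infty$ and then $t\to\infty$ shows that $W(K)/K\to0$, so $K_{max}$ exists. We have $F(K)\le0$ for $K\le B$, and $F(K)<W(K)/K\le F(K_0)$ for $K\ge K_{max}$. Compactness gives (I).

(II) If $\Phi(x,K)=W(K)$ and $F(K)=v$, then $L(x)\ge v$ by (\ref{eq:dual}). Conversely, if $x$ is optimal, then (\ref{eq:dual}) supplies a $K$ with $v=(\Phi(x,K)-B)/K\le F(K)\le v$.

(III) Suppose that $x$ is optimal and $x+\epsilon$ is feasible for some $\epsilon>0$. The new price $X'$ is at least $X$, and is strictly larger wherever $X'>0$. Since $\E X'\ge\E X>B$, the greedy set $S'$ for $X'$ satisfies $\E[X\one_{S'}]<\E[X'\one_{S'}]=B$. For the price $X$, then, $\one_{S'}$ is admissible but not greedy. Lemma \ref{lem:greedy} gives $L(x)<1-\mm(S')=L(x+\epsilon)$, a contradiction.
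\end{IEEEproof}

It remains to maximize $\Phi(\cdot,K)$ for a fixed $K$.

\vspace*{4pt}
{\bf\emph{The Maximin Solution}}\vspace*{4pt}

Let $\PM'$ be the right derivative of $\PM$ with respect to the jamming power. A \emph{jammer $K$-filling} is an allocation $j(\h)$ such that
\[
0\le j(\h)\le\JM(K,\h),\qquad \E j=\min\{\mathcal J,\E\JM(K,\h)\},
\]
and such that, for some constant $\tau\ge0$ and almost every $\h$,
\begin{equation}\label{eq:slopes}
\PM'(t,\h)\ge\tau\ \text{ for }0\le t<j(\h),\qquad \PM'(t,\h)\le\tau\ \text{ for }j(\h)\le t<\JM(K,\h).
\end{equation}
Thus the required transmitter power is at most $K$ wherever the jammer is present. Subject to this cap, the jammer's power goes to the steepest parts of the curves first.

\begin{thm}\label{thm:maximin}
Let $\h$ have a density, let $R,\sigma_N^2,\mathcal P,\mathcal J>0$, and let the jammer lead. A jammer $K$-filling $j_K$ exists for every $K>0$. For some $K$ it is optimal and has $\E j_K=\mathcal J$. The maximin outage probability is
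\begin{equation}\label{eq:maximin}
\sup_{K>0}\frac{\E\min\{\PM(j_K(\h),\h),K\}-\mathcal P}{K}.
\end{equation}
If this probability is positive, the supremum is attained in the compact interval $[\mathcal P,K_{max}]$. The optimal inter-frame allocations are then exactly the $K$-fillings at the maximizing levels $K$, and all of them use the whole budget.
\end{thm}

\begin{IEEEproof}
Fix $K$. We apply Lemma \ref{lem:greedy} to the pairs $(y,\h)$ with $0\le y<K$, with $d\nu=dy\,d\mm$ and budget $\mathcal J$. The cost $c(y,\h)$ is the right derivative of $\JM(\cdot,\h)$ at $y$. By Proposition \ref{prop:frame}, it is finite, nondecreasing and right-continuous in $y$. It equals $0$ for $y<\PM(0)$, and $1/\PM'(t)$ at $y=\PM(t)$.

To a feasible $j$ associate the indicator $w_j$ of the set $\{y<\PM(j(\h),\h)\}$. Integration over $y$ gives
\begin{equation}\label{eq:slices}
\int w_j\,d\nu=\Phi(j,K),\qquad \int cw_j\,d\nu=\E\min\{j,\JM(K)\}\le\mathcal J.
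\end{equation}
The greedy set $S$ arises in this way. Indeed, $c$ is nondecreasing in $y$ and $\theta>0$, so the section of $S$ at $\h$ is an initial interval of some length $\ell(\h)\ge\min\{K,\PM(0)\}$. The allocation $j=\JM(\ell)$ then has $w_j=\one_S$ a.e. and $\E j=\int_Sc\,d\nu\le\mathcal J$.

By Lemma \ref{lem:greedy}, a feasible $j$ therefore attains $W(K)$ if and only if $w_j$ is greedy. With $\tau=1/\theta$, the conditions ``$c\le\theta$ where $w_j=1$'' and ``$c\ge\theta$ where $w_j=0$'' are the two halves of (\ref{eq:slopes}) for the truncation $\min\{j,\JM(K)\}$. In view of (\ref{eq:slices}), $j$ attains $W(K)$ if and only if this truncation is a $K$-filling. In particular, $K$-fillings exist and all attain $W(K)$. So (\ref{eq:maximin}) equals $\sup F=v$.

Suppose $v>0$. By Proposition \ref{prop:level}, $F$ has maximizers, they lie in $[\mathcal P,K_{max}]$, and the fillings at these levels are optimal and have mean $\mathcal J$. Conversely, an optimal $j$ attains $W(K)$ at such a level. Its truncation is then a $K$-filling of mean $\mathcal J\ge\E j$, so it equals $j$ a.e.

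If $v=0$, every feasible allocation is optimal, and $\E j_K=\mathcal J$ for large $K$ because $\E\JM(K)\to\infty$.
\end{IEEEproof}

In the picture of \cite{awk}, each $\h$ is a vase, the jamming power is the volume of water in it, and the required transmitter power is the height of the water. The pair $(y,\h)$ is a horizontal slice of a vase, and $c(y,\h)$ is its width. The jammer fills the narrowest slices below height $K$. Every vase widens upwards, so these slices lie at the bottom and can be filled by pouring.

\vspace*{4pt}
{\bf\emph{The Minimax Solution}}\vspace*{4pt}

Raising the required jamming power of a frame to $K$ costs the transmitter $\PM(K,\h)$. A \emph{transmitter $K$-filling} is an allocation
\[
p_K(\h)=\PM(K,\h)\one_{S_K}(\h),
\]
where $\one_{S_K}$ is greedy for the measure $\mm$, the cost $\PM(K,\h)$ and the budget $\mathcal P$. Thus the transmitter raises frames to the level $K$ in order of increasing cost, and is silent on the rest.

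\begin{thm}\label{thm:minimax}
Let $\h$ have a density, let $R,\sigma_N^2,\mathcal P,\mathcal J>0$, and let the transmitter lead. A transmitter $K$-filling $p_K$ exists for every $K>0$. For some $K$ it is optimal and has $\E p_K=\mathcal P$. The minimax outage probability is
\begin{equation}\label{eq:minimax}
1-\sup_{K>0}\Big[\mm(S_K)-\frac{\mathcal J}{K}\Big].
\end{equation}
If this probability is less than $1$, the supremum is attained in the compact interval $[\mathcal J,K_{max}]$. The optimal inter-frame allocations are then exactly the $K$-fillings at the maximizing levels $K$, and all of them use the whole budget.
\end{thm}

\begin{IEEEproof}
Fillings exist by Lemma \ref{lem:greedy}. Fix $K$ and put $c=\PM(K,\h)$. For a feasible $p$, let $w=\min\{\JM(p)/K,1\}$. Wherever $w>0$, concavity gives
\[
p\ge\PM(wK)\ge wc+(1-w)\PM(0).
\]
Hence $p\ge cw$ everywhere, with strict inequality where $0<w<1$. In particular $\E[cw]\le\mathcal P$, and Lemma \ref{lem:greedy} yields
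\[
\Phi(p,K)=K\,\E w\le K\,\mm(S_K)=\Phi(p_K,K).
\]
So every $K$-filling attains $W(K)=K\mm(S_K)$, and (\ref{eq:minimax}) equals $1-\sup F=1-v$.

Suppose $v>0$. By Proposition \ref{prop:level}, $F$ has maximizers, they lie in $[\mathcal J,K_{max}]$, and the fillings at these levels are optimal and have mean $\mathcal P$. Conversely, an optimal $p$ attains $W(K)$ at such a level, so its $w$ is greedy. Then $\E[cw]=\E p_K=\mathcal P\ge\E p$. This forces $p=cw$ and $w\in\{0,1\}$ a.e., so $p$ is a $K$-filling.

If $v=0$, every feasible allocation is optimal, and $\E p_K=\mathcal P$ for large $K$ because $\E\PM(K)\to\infty$.
\end{IEEEproof}

In \cite{awk}, the level is selected by evaluating the actual payoff $L(x_K)$ of the $K$-filling $x_K$. By (\ref{eq:dual}), $F(K)\le L(x_K)\le v$ in both problems. When $v>0$, that search therefore also reaches the optimum within $[B,K_{max}]$. When $v=0$, no search is needed.

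\vspace*{4pt}
{\bf\emph{Particular case: $M=1$}}\vspace*{4pt}

Here $\PM(j,h)=(e^R-1)(\sigma_N^2+j)/h$, so both the slope $\PM'$ and the cost $\PM(K,h)$ decrease with $h$. The fillings are
\[
j_K(h)=\max\Big\{\frac{Kh}{e^R-1}-\sigma_N^2,\,0\Big\}\one_{\{h<h_2\}},\qquad
p_K(h)=\frac{(e^R-1)(\sigma_N^2+K)}{h}\one_{\{h>h_x\}},
\]
with thresholds $h_2\le\infty$ and $h_x\ge0$ set by the budgets. These are the allocations in Propositions 6 and 7 of \cite{awk}.

\section{Conclusions}\label{sec:concl}

With full CSI, pure strategies, long-term power constraints and a channel density, the two vase filling rules solve the same problem. The leader maximizes the mean of the follower's price truncated at $K$, and then chooses $K$. The rules differ only because the jammer faces a concave price curve and the transmitter faces its convex inverse. The concave curve is filled slice by slice, and the convex one is filled either to the level $K$ or not at all.

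\appendix[Power Allocation within a Frame: Proof of Proposition \ref{prop:frame}]

We use the minimax theorem in the following form \cite{sion}: a continuous function on a product of two nonempty compact convex subsets of $\mathbb R^M$, concave in the first variable and convex in the second, has a saddle point.

\emph{The curve.} The function $I_M$ is concave in $\bP$ and convex in $\bJ$. For $p>0$ and $j\ge0$, let $(\bP^*,\bJ^*)$ be a saddle point on $\{P_M\le p\}\times\{J_M\le j\}$, and let $V(p,j)$ be its value. Writing $\bP=p\mathbf u$ and $\bJ=j\mathbf z$, with $\mathbf u,\mathbf z$ in a fixed compact set, shows that $V$ is continuous in $(p,j,\h)$.

Adding $\epsilon>0$ to every $P_m$ strictly increases $I_M$. Adding it to every $J_m$ strictly decreases $I_M$, unless $\bP=0$. Applied to $\bP^*$ and to $\bJ^*$, this shows that $V$ is strictly increasing in $p$ and strictly decreasing in $j$. Letting either player use equal block powers, and applying Jensen's inequality, gives
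\[
\log\Big(1+\frac{p\min_m h_m}{\sigma_N^2+j}\Big)\le V(p,j)\le\log\Big(1+\frac{p\max_m h_m}{\sigma_N^2+j}\Big).
\]
Hence $V(p,j)=R$ has a unique root $p=\pi(j)>0$. This root is continuous in $(j,\h)$, and is strictly increasing and unbounded in $j$.

\emph{The required powers.} Take $p=\pi(j)$. The saddle point inequalities are then (\ref{eq:saddle}). They are strict for a player with unused power, who could add $\epsilon$ to every block. In particular, $\bP^*$ and $\bJ^*$ have frame powers exactly $p$ and $j$. For $P_M\le p$ and $J_M\le j$, (\ref{eq:saddle}) and its strict form give
\[
a(\bJ)\le p\le a(\bJ^*),\qquad b(\bP)\le j\le b(\bP^*).
\]
Thus $\PM(j)=\pi(j)$ and $\JM(\pi(j))=j$, and the starred allocations attain the suprema in (\ref{eq:curves}). Since $\JM$ is nonnegative and nondecreasing, it vanishes on $[0,\pi(0)]$. It inherits joint continuity from $\pi$.

\emph{Concavity.} Substitute $P_m=s_m(\sigma_N^2+J_m)$ in the definition of $a$:
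\[
a(\bJ)=\min\Big\{\frac1M\sum_m s_m(\sigma_N^2+J_m)\ :\ s_m\ge0,\ \ \frac1M\sum_m\log(1+h_ms_m)\ge R\Big\}.
\]
The constraint no longer involves $\bJ$. So $a$ is a minimum of affine functions, and is concave. If $\bJ_1,\bJ_2$ attain $\PM(j_1),\PM(j_2)$ and $0\le t\le1$, then
\[
\PM(tj_1+(1-t)j_2)\ge a(t\bJ_1+(1-t)\bJ_2)\ge t\PM(j_1)+(1-t)\PM(j_2).
\]
The epigraph of $\JM$ is $\{(p,j): j\ge0,\ 0\le p\le\PM(j)\}$, which is therefore convex.

\emph{Continuity of the allocations.} This is needed only to make the strategies measurable. The saddle point is unique, by the following standard argument, which also appears in \cite{tong}. Saddle points form a product set, and $I_M$ is strictly concave in $\bP$, so $\bP^*$ is unique. A best reply to $\bP^*\ne0$ puts no power on the blocks with $P_m^*=0$, and $I_M(\bP^*,\cdot)$ is strictly convex in the other coordinates. So $\bJ^*$ is unique as well. In the variables $\mathbf u,\mathbf z$, a limit of saddle points is a saddle point. Compactness and uniqueness now show that $(\bP^*,\bJ^*)$ is continuous in $(p,j,\h)$, and hence in $(j,\h)$ when $p=\pi(j)$. \hfill$\blacksquare$

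\end{document}
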